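\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{{\boldsymbol a}}

\begin{document}
\title{Multilevel Monte Carlo Methods for Posterior Expectations in Elliptic Inverse Problems with Cost Independent of the Noise Level}
\author{Claude}
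\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider posterior expectations in the inverse problem of recovering a log-normal diffusion coefficient from finitely many observations of the solution of an elliptic PDE. Scheichl, Stuart and Teckentrup showed that a ratio of two prior estimators has the same order of complexity as a single prior estimator. Their constants blow up as the observational noise tends to zero, and their multilevel analysis does not cover log-normal coefficients. We remove both restrictions in the case of linear observations and a positive source term. We construct Monte Carlo and multilevel Monte Carlo ratio estimators whose mean square error and cost are bounded independently of the noise level, noise-free data included. One set of prior samples serves all data and all noise levels simultaneously, and the forward solver is used as a black box. If the strong error of the solver decays fast enough for the standard multilevel cost bound $\mathcal O(\varepsilon^{-2})$ under the prior, then the same bound holds under the posterior, uniformly in the noise. The required non-degeneracy of the observations is proved from the PDE.
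\end{abstract}

\section{Introduction}

The coefficients of a mathematical model are rarely known exactly, and the measurements that constrain them are often few but accurate. In groundwater flow, for example, an entire permeability field has to be inferred from the pressure at a handful of wells. Such data fix a few features of the field very precisely and leave the rest undetermined.

The Bayesian approach describes the remaining uncertainty by conditioning a {\em prior} distribution on the data. Predictions are then expectations under the resulting {\em posterior} distribution, and by Bayes' rule each of them is a quotient $Q/Z$ of two prior expectations. Scheichl, Stuart and Teckentrup \cite{sst17} analysed the {\em ratio estimators} obtained by applying Monte Carlo (MC), quasi-Monte Carlo (QMC) or multilevel Monte Carlo (MLMC) sampling to $Q$ and $Z$. Suppose that a solve with mesh width $h$ has error $h^{2s}$ and cost $h^{-\gamma}$. Their main result \cite[Theorems 5.2, 5.4 and 5.5]{sst17} is that a root mean square error $\varepsilon$ costs of order $\varepsilon^{-2-\gamma/2s}$ with MC and $\varepsilon^{-\max\{2,\gamma/2s\}}$ with MLMC (with a logarithmic factor if $\gamma=4s$), just as for a prior expectation. The noise level $\sigma$ is fixed in this result. For unbounded observation functionals, the multilevel bound also requires a uniformly bounded and uniformly elliptic coefficient.

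At a fixed noise level much more is now known. There are results for multilevel higher order QMC \cite{dggs17}, for Besov priors \cite{hks21}, for unbounded integrands \cite{dh25}, for multi-index sequential Monte Carlo \cite{jlwy22} and for multilevel Markov chain Monte Carlo with log-normal coefficients \cite{hqs20}. These works do not address the limit $\sigma\to0$, in which sampling from the prior is known to deteriorate \cite{apss17}. Error bounds that are robust in this limit were obtained in \cite{ss16,ssw20,hww24} by means of the Laplace approximation. They concern posteriors that concentrate at a single non-degenerate point of a finite-dimensional space. When an unknown function is observed through $m$ functionals, the posterior concentrates instead on a manifold of codimension $m$. Markov chain methods have been designed for this regime \cite{agt23}, and recently also multilevel ones for noiselessly observed diffusions \cite{snj26}. We are not aware of a complexity bound for the elliptic problem that is uniform in $\sigma$ in this regime.

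In this paper we prove such a bound for log-normal coefficients, which are neither uniformly bounded nor uniformly elliptic. The prior is not truncated, and may have an exponential or any Mat\'ern covariance. The observations may be any linearly independent local averages of the solution, taken where the non-negative source term is bounded away from zero. Our main conclusion (Theorems \ref{thm:mse} and \ref{thm:comp}) is that suitably modified ratio estimators satisfy the MC and MLMC bounds of \cite{sst17} {\em with constants independent of $\sigma\in[0,1]$}. The bounds hold for every rate $s$ below that of the solver, and with the supremum over data and noise levels inside the expectation. In contrast, the constant for the standard MC ratio estimator is at least of order $\sigma^{-m}$ (Proposition \ref{prop:lower}). We make no assumption of identifiability, convexity or mixing.

The estimators rest on Gaussian integration by parts, the basic tool of Malliavin calculus \cite{nualart}. Its use for conditional expectations goes back to \cite{flll01}, exponential kernels like ours appear in \cite{bet04}, and it has been combined with MLMC in \cite{an15,bl17}. Two obstacles have to be overcome here. First, the Malliavin covariance matrix of the observations must have inverse moments. Densities of a single functional of the log-normal problem were treated in \cite{gks25} by monotonicity in one parameter, an argument that does not extend to several observations. We use instead a nonlinear function of the dual solution as a test function. This is in the spirit of stability estimates for coefficient identification such as \cite{bcdpw17}. Second, the discretised problem may be degenerate, and the solver need not be differentiable. We therefore integrate by parts in the exact problem only, along finitely many measure preserving rotations, and approximate the resulting weights by finite differences.

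The paper has the following structure. Section \ref{sec:invprob} sets up the inverse problem. In Section \ref{sec:rep} we prove non-degeneracy and derive representations of $Q$ and $Z$ that remain valid at $\sigma=0$. Their discretisation and sampling errors are bounded in Sections \ref{sec:disc} and \ref{sec:samp}. Section \ref{sec:mse} contains the main results, as well as a simpler estimator that needs one solve per sample and loses an arbitrarily small power of $\varepsilon$. Section \ref{sec:conc} discusses what remains open.

\section{Bayesian Inverse Problems}\label{sec:invprob}

Let $D\subset\R^d$, $d\le3$, be a bounded Lipschitz domain, and put $X=C(\overline D)$ and $V=H^1_0(D)$, with $\|v\|_V=\|\nabla v\|_{L^2(D)}$. Given a forward map $\mathcal G:X\to V$, an observation operator $\cH:V\to\R^m$ and a quantity of interest $\phi:V\to\R$, we write $\cF=\cH\circ\mathcal G$ and $\Phi=\phi\circ\mathcal G$. The unknown $u\in X$ has prior distribution $\mu_0$, and the data are
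\[
y=\cF(u)+\sigma\eta,\qquad \eta\sim N(0,I).
\]
For $\sigma>0$, let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$ on $\R^m$. By Bayes' theorem \cite{stuart10}, the posterior expectation of $\Phi$ is
\begin{equation}\label{eq:ratio}
R(y,\sigma)=\frac{Q(y,\sigma)}{Z(y,\sigma)},\qquad
Q(y,\sigma)=\EE_{\mu_0}[\varphi_\sigma(\cF-y)\,\Phi],\qquad
Z(y,\sigma)=\EE_{\mu_0}[\varphi_\sigma(\cF-y)].
\end{equation}
Our $Q$ and $Z$ are those of \cite{sst17} multiplied by $(2\pi\sigma^2)^{-m/2}$, so that $Z(\cdot,\sigma)$ is the probability density of the data. The case $\sigma=0$ is defined in Proposition \ref{prop:rep}.

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Generic constants $C,c>0$ may depend on the prior, the PDE, $\cH$, $\phi$, the solver and fixed exponents. They never depend on $y$, $\sigma$, the mesh width or the numbers of samples.

\subsection{Gaussian Priors}

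Let $\mu_0$ be a Gaussian measure on $X$ with mean $m_0$. Its Cameron--Martin space $E$ consists of the $v\in X$ for which
\begin{equation}\label{eq:cm}
\|v\|_E=\sup\{\ell(v):\ \ell\in X^*,\ \VV_{\mu_0}[\ell(u)]\le1\}
\end{equation}
is finite. By Fernique's theorem, $\exp(\|u\|_X)$ has moments of all orders. These and the other standard facts on Gaussian measures used below can be found in \cite{bogachev}.

\medskip\noindent
{\bf Assumption A1.} ({\em Prior}) For some $t\in(0,1]$, the H\"older norm $\|u\|_{C^t(\overline D)}$ has moments of all orders under $\mu_0$. For some $\beta\in\mathbb N$, we have $\|v\|_E\le C\|v\|_{H^\beta(D)}$ for all $v\in C_c^\infty(D)$.
\medskip

Suppose that the covariance is stationary, with spectral density $\hat c(\omega)\ge c(1+|\omega|^2)^{-\beta}$. Every $\ell\in X^*$ is a finite measure on $\overline D$, and $\VV_{\mu_0}[\ell(u)]=\int|\hat\ell|^2\hat c\dd\omega$. The second condition then follows from Parseval's identity and the Cauchy--Schwarz inequality. Moreover, the variance is positive for $\ell\ne0$, so the support of $\mu_0$ is all of $X$. Together with the H\"older regularity of the samples \cite{charrier12}, this shows that Assumption A1 covers all Mat\'ern kernels and the exponential kernels in the $1$-norm and the $2$-norm, for H\"older continuous $m_0$. A truncation of the Karhunen--Lo\`eve expansion will be treated as part of the discretisation.

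\subsection{Model Elliptic Problem}

Let $k=k^*+\exp(u)$, where $k^*\in C^t(\overline D)$ is non-negative and may vanish identically. For $f\in L^2(D)$, we define $\mathcal G(u)=p\in V$ by
\begin{equation}\label{eq:weak}
\int_Dk\,\nabla p\cdot\nabla v\dd x=\int_Dfv\dd x,\qquad\text{for all }v\in V.
\end{equation}

\noindent
{\bf Assumption A2.} ({\em Observations}) We have $f\ge0$. The components $\cH_1,\dots,\cH_m$ of $\cH$ are linear and linearly independent, and for some $\vartheta\in(0,1]$,
\begin{equation}\label{eq:obs}
|\cH(v)|\le C\,\|fv\|_{L^1(D)}^{\vartheta}\,\|v\|_V^{1-\vartheta},\qquad\text{for all }v\in V.
\end{equation}

Condition \eqref{eq:obs} holds with $\vartheta=1$ if $\cH_i(v)=\int_Dg_iv\dd x$ and $|g_i|\le Cf$, which is the case of local averages mentioned above. If $f\ge c>0$ on $D$, it holds for {\em every} linear $\cH$ with $|\cH(v)|\le C\|v\|_{H^{1-t_*}(D)}$ for some $t_*\in(0,1]$. This is the condition under which finite element convergence is proved in \cite{sst17}. Indeed, we may take $\vartheta=t_*/3$, because
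\[
\|v\|_{H^{1-t_*}}\le C\|v\|_{L^2}^{t_*}\|v\|_V^{1-t_*}
\qquad\text{and}\qquad
\|v\|_{L^2}\le\|v\|_{L^1}^{1/3}\|v\|_{L^4}^{2/3}\le C\|v\|_{L^1}^{1/3}\|v\|_V^{2/3}.
\]

\noindent
{\bf Assumption A3.} ({\em Quantity of interest}) The functional $\phi$ is infinitely Fr\'echet differentiable on $V$, and $\phi$ and each of its derivatives grow at most polynomially.
\medskip

Bounded linear functionals and their powers are examples. Assumptions A1--A3 are in force from now on. For a Banach space $Y$, let $\cS(Y)$ be the algebra of infinitely Fr\'echet differentiable $G:Y\to\mathbb C$ such that $\|G^{(j)}(u)\|\le C_j\exp(C_j\|u\|_Y)$ for every $j\ge0$. Its elements have all moments under any Gaussian measure.

\begin{lemma}\label{lem:smooth}
The functions $\cF_1,\dots,\cF_m$ and $\Phi$ belong to $\cS(X)$. For $\lambda\in\R^m$, let $z_\lambda\in V$ solve the dual problem $\int_Dk\nabla z_\lambda\cdot\nabla v\dd x=\lambda\cdot\cH(v)$, $v\in V$. Then
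\begin{equation}\label{eq:deriv}
\lambda\cdot\cF'(u)v=-\int_Dv\,w_\lambda\dd x\quad\text{for all }v\in X,
\qquad\text{where}\quad w_\lambda=e^u\,\nabla p\cdot\nabla z_\lambda\in L^1(D).
\end{equation}
\end{lemma}
\begin{proof}
Write \eqref{eq:weak} as $\mathcal A(u)p=f$, with $\mathcal A(u):V\to V^*$. The map $\mathcal A$ is smooth, and both $\mathcal A(u)^{-1}$ and the derivatives $\mathcal A^{(j)}(u)$, $j\ge1$, have norm at most $\exp(\|u\|_X)$. Each derivative of $u\mapsto\mathcal A(u)^{-1}$ is a finite sum of products of these operators, so the first claim follows from the chain rule. For \eqref{eq:deriv}, test the identity $\mathcal A(u)[\mathcal G'(u)v]=-[\mathcal A'(u)v]\,p$ with $z_\lambda$.
\end{proof}

\section{Non-degeneracy and Integration by Parts}\label{sec:rep}

The likelihood in \eqref{eq:ratio} tends to a Dirac mass as $\sigma\to0$. In this section we trade it for a kernel that stays bounded, at the price of a random weight that depends on neither $y$ nor $\sigma$.

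\subsection{Non-degeneracy of the observations}

For fixed $u\in X$, let $M(u)\in\R^{m\times m}$ be the covariance matrix of $\cF'(u)\tilde u$, where $\tilde u\sim\mu_0$. This is the Malliavin covariance matrix of $\cF$. To bound it from below we need, for each unit vector $\lambda$, a direction in which $\lambda\cdot\cF$ changes at a definite rate. The next lemma gives one explicitly.

\begin{lemma}\label{lem:energy}
Let $\chi(x)=\sqrt{1+x^2}-1$. For $u\in X$ and $|\lambda|=1$, the function $v_\lambda=ke^{-u}\chi'(z_\lambda)\in L^\infty(D)$ satisfies
\[
\int_Dv_\lambda w_\lambda\dd x=\int_Df\,\chi(z_\lambda)\dd x\ge c\,\exp(-C\|u\|_X),
\]
with constants independent of $u$ and $\lambda$.
\end{lemma}
\begin{proof}
Since $\chi(0)=0$ and $|\chi'|\le1$, we have $\chi(z_\lambda)\in V$. Moreover $v_\lambda w_\lambda=k\nabla p\cdot\nabla\chi(z_\lambda)$, so the identity is \eqref{eq:weak} with test function $\chi(z_\lambda)$.

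By linear independence, $c\le\|\lambda\cdot\cH\|_{V^*}\le C$ for all unit vectors $\lambda$. With $k_{\min}$ and $k_{\max}$ the extreme values of $k$, it follows that
\[
\frac{c}{k_{\max}}\le\|z_\lambda\|_V\le\frac{C}{k_{\min}}
\qquad\text{and}\qquad
|\cH(z_\lambda)|\ge\lambda\cdot\cH(z_\lambda)=\int_Dk|\nabla z_\lambda|^2\dd x\ge\frac{c\,k_{\min}}{k_{\max}^2}.
\]
Both $k_{\max}$ and $1/k_{\min}$ are at most $C\exp(\|u\|_X)$. Hence \eqref{eq:obs} gives $\|fz_\lambda\|_{L^1}\ge c\exp(-C\|u\|_X)$, and in particular $f\neq0$. As $\chi$ is even and convex and $f\ge0$, Jensen's inequality yields
\[
\int_Df\chi(z_\lambda)\dd x\ge\|f\|_{L^1}\;\chi\big(\|fz_\lambda\|_{L^1}/\|f\|_{L^1}\big).
\]
The claim follows from $\chi(x)\ge\min\{1,x^2\}/3$.
\end{proof}

The direction $v_\lambda$ is in general too rough to lie in $E$, and has to be smoothed. We denote by $\Lambda$ any quantity of the form
\[
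\Lambda=C\,\big(1+\|u\|_{C^t(\overline D)}\big)^C\exp(C\|u\|_X),
\]
where $C\ge1$ is independent of $u$, $\lambda$ and the smoothing parameters, and may change from line to line. By Assumption A1, every such $\Lambda$ has moments of all orders. The following lemma is proved in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:approx}
For $u\in C^t(\overline D)$, $|\lambda|=1$ and $\delta\in(0,1]$, there is $v_{\lambda,\delta}\in C_c^\infty(D)$ with
\[
\|v_{\lambda,\delta}\|_{H^\beta(D)}\le\Lambda\,\delta^{-\beta}
\qquad\text{and}\qquad
\Big|\int_D(v_\lambda-v_{\lambda,\delta})\,w_\lambda\dd x\Big|\le\Lambda\,\delta^{t^2/12}.
\]
\end{lemma}

\begin{theorem}\label{thm:nondeg}
For $u\in C^t(\overline D)$, the smallest eigenvalue of $M(u)$ is at least $\Lambda^{-1}$. In particular, $\EE_{\mu_0}[(\det M)^{-r}]<\infty$ for all $0<r<\infty$.
\end{theorem}
\begin{proof}
Fix one $\Lambda$ for which Lemma \ref{lem:approx} holds and the integral in Lemma \ref{lem:energy} is at least $\Lambda^{-1}$. With $\delta=(2\Lambda^2)^{-12/t^2}$ we obtain $\int_Dv_{\lambda,\delta}w_\lambda\dd x\ge1/(2\Lambda)$. The functional $\ell=\lambda\cdot\cF'(u)\in X^*$ has variance $\lambda^TM(u)\lambda$. By \eqref{eq:deriv}, \eqref{eq:cm} and Assumption A1,
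\[
\frac1{2\Lambda}\le|\ell(v_{\lambda,\delta})|\le\|v_{\lambda,\delta}\|_E\,\big(\lambda^TM(u)\lambda\big)^{1/2}
\le C\Lambda\,(2\Lambda^2)^{12\beta/t^2}\big(\lambda^TM(u)\lambda\big)^{1/2}.
\]
This holds for all unit vectors $\lambda$, which proves the theorem.
\end{proof}

\subsection{Integration by parts along rotations}

The usual Malliavin weights contain traces over infinitely many directions. We avoid them by differentiating in the direction of finitely many independent prior samples. This device is familiar from the rotation argument of Maurey and Pisier \cite{pisier} and from Bouleau's sharp operator \cite{bouleau}.

Let $n\ge m$, and let $\PP$ be the law on $\Omega=X^{n+1}$ of independent copies $u_0,\dots,u_n$ of the centred field $u-m_0$. A function $G$ on $X$ is identified with the function $G(m_0+u_0)$ on $\Omega$. For $1\le a\le n$ and $\tau\in\R$, let $T_a^\tau:\Omega\to\Omega$ act by
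\[
(u_0,u_a)\mapsto(u_0\cos\tau+u_a\sin\tau,\;-u_0\sin\tau+u_a\cos\tau),
\]
leaving the other components fixed. Each $T_a^\tau$ preserves $\PP$. The operators
\[
\partial_aG=\frac{\rm d}{{\rm d}\tau}\,G\circ T_a^\tau\Big|_{\tau=0}
\]
obey the product and chain rules and map $\cS(\Omega)$ into itself. For a word $\ba=(a_1,\dots,a_j)$ of length $|\ba|=j\ge0$, we put $\partial_\ba=\partial_{a_1}\cdots\partial_{a_j}$. Taking expectations in $G\circ T_a^1-G=\int_0^1(\partial_aG)\circ T_a^\tau\dd\tau$ shows that
\begin{equation}\label{eq:meanzero}
\EE[\partial_aG]=0,\qquad\text{for all }G\in\cS(\Omega).
\end{equation}
Define the $m\times n$ matrices $A$ and $B$ and the Gram determinant $\Gamma\ge0$ by
\[
A_{ia}=\partial_a\cF_i=\cF_i'(m_0+u_0)u_a,\qquad B={\rm adj}(AA^T)\,A,\qquad\Gamma=\det(AA^T),
\]
where adj denotes the adjugate. Their entries lie in $\cS(\Omega)$, and $BA^T=\Gamma I$.

\begin{lemma}\label{lem:wishart}
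We have $\Gamma>0$ almost surely, and $\EE[\Gamma^{-r}]<\infty$ whenever $0<2r<n-m+1$.
\end{lemma}
\begin{proof}
Given $u_0$, the columns of $A$ are independent with law $N(0,M)$. Hence $\Gamma/\det M$ is independent of $u_0$, and is distributed as a product of independent chi-squared variables with $n,n-1,\dots,n-m+1$ degrees of freedom \cite[Theorem 3.2.15]{muirhead}. A chi-squared variable with $\nu$ degrees of freedom has a finite moment of order $-r$ if $2r<\nu$. It remains to apply Theorem \ref{thm:nondeg}.
\end{proof}

On the open set $\{\Gamma>0\}$, we define $\cD_iG=-\sum_{a=1}^n\partial_a(B_{ia}G/\Gamma)$, for $1\le i\le m$. For $P\in\cS(\Omega)$ and an integer $j\ge0$,
\begin{equation}\label{eq:recursion}
\cD_i(P\,\Gamma^{-j})=-\Gamma^{-j-2}\sum_{a=1}^n\Big(\Gamma\,\partial_a(B_{ia}P)-(j+1)B_{ia}P\,\partial_a\Gamma\Big),
\end{equation}
which is of the same form, with $j+2$ in place of $j$.

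\begin{lemma}\label{lem:ibp}
Let $G=P\,\Gamma^{-j}$ with $P\in\cS(\Omega)$ and $4(j+2)<n-m+1$. Then, for all $\omega\in\R^m$,
\[
\EE\big[e^{\ii\omega\cdot\cF}\,\cD_iG\big]=\ii\,\omega_i\,\EE\big[e^{\ii\omega\cdot\cF}G\big].
\]
\end{lemma}
\begin{proof}
Put $P_a=e^{\ii\omega\cdot\cF}B_{ia}P\in\cS(\Omega)$. For $\delta>0$, the function $P_a(\Gamma+\delta)^{-j-1}$ lies in $\cS(\Omega)$, and
\[
\big|\partial_a\big(P_a(\Gamma+\delta)^{-j-1}\big)\big|\le|\partial_aP_a|\,\Gamma^{-j-1}+(j+1)\,|P_a\,\partial_a\Gamma|\,\Gamma^{-j-2}.
\]
The right-hand side is integrable by Lemma \ref{lem:wishart} and the Cauchy--Schwarz inequality. So \eqref{eq:meanzero} and dominated convergence give $\EE[\partial_a(P_a\Gamma^{-j-1})]=0$. On the other hand, $BA^T=\Gamma I$ implies
\[
\sum_{a=1}^n\partial_a(P_a\Gamma^{-j-1})=\ii\,\omega_i\,e^{\ii\omega\cdot\cF}G-e^{\ii\omega\cdot\cF}\,\cD_iG.\qedhere
\]
\end{proof}

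For an even, integrable function $b\ge0$ on $\R^m$ and for $\sigma\ge0$, we introduce the real-valued kernel
\begin{equation}\label{eq:kernel}
K^b_\sigma(x)=(2\pi)^{-m}\int_{\R^m}e^{\ii\omega\cdot x-\sigma^2|\omega|^2/2}\,b(\omega)\dd\omega.
\end{equation}
We drop the superscript for the choice $b(\omega)=\prod_i(1+\omega_i^2)^{-1}$. In that case $K_\sigma(x)=\prod_i\kappa_\sigma(x_i)$, where
\[
\kappa_0(x)=\tfrac12e^{-|x|},\qquad
\kappa_\sigma(x)=\tfrac14e^{\sigma^2/2}\sum_\pm e^{\pm x}\,{\rm erfc}\Big(\frac{\sigma^2\pm x}{\sqrt2\,\sigma}\Big)\quad(\sigma>0).
\]

\begin{proposition}\label{prop:rep}
Let $G\in\{1,\Phi\}$ and $c_G(\omega)=\EE_{\mu_0}[e^{\ii\omega\cdot\cF}G]$.
\begin{enumerate}
\item[(i)] The function $c_G$ decays faster than any power of $|\omega|$. The functions $Z$ and $Q$ extend to bounded continuous functions on $\R^m\times[0,\infty)$. Moreover, $Z(\cdot,0)$ is the density of $\cF$, and $R(y,0):=Q(y,0)/Z(y,0)$ is a version of $\EE_{\mu_0}[\Phi\,|\,\cF=y]$.
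\item[(ii)] Let $n=41m+10$ and $W[G]=(1-\cD_1^2)\cdots(1-\cD_m^2)\,G$. Then, for all $y\in\R^m$ and $\sigma\ge0$,
\begin{equation}\label{eq:rep}
Z(y,\sigma)=\EE\big[K_\sigma(\cF-y)\,W[1]\big],\qquad Q(y,\sigma)=\EE\big[K_\sigma(\cF-y)\,W[\Phi]\big].
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The function $c_G$ does not depend on $n$. Given $j$, we may therefore take $n$ large and apply Lemma \ref{lem:ibp} $j$ times, to get $|\omega_i|^j|c_G(\omega)|\le\|\cD_i^jG\|_1<\infty$. For $\sigma>0$, Fubini's theorem gives
\begin{equation}\label{eq:fourier}
\EE_{\mu_0}[\varphi_\sigma(\cF-y)\,G]=(2\pi)^{-m}\int_{\R^m}e^{-\ii\omega\cdot y-\sigma^2|\omega|^2/2}\,c_G(\omega)\dd\omega.
\end{equation}
The right-hand side is bounded and continuous on $\R^m\times[0,\infty)$. At $\sigma=0$ it is, by Fourier inversion, the density of the signed measure $U\mapsto\EE_{\mu_0}[G\,\mathbf 1_{\{\cF\in U\}}]$. This proves (i).

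For (ii), we apply Lemma \ref{lem:ibp} $2m$ times, always with $j\le4m-2$. This gives
\[
\EE\big[e^{\ii\omega\cdot\cF}\,W[G]\big]=c_G(\omega)\prod_{i=1}^m(1+\omega_i^2).
\]
Inserting this in \eqref{eq:fourier} and exchanging the integral with the expectation proves \eqref{eq:rep}.
\end{proof}

From now on $n=41m+10$. We have not tried to minimise this value.

\subsection{The normalising constant}

Every error bound for a ratio estimator involves $1/Z$. It remains to check that this factor does not bring back a dependence on the noise level.

\begin{definition}\em
A set $\cY\subset\R^m\times[0,\infty)$ of data and noise levels is {\em admissible} if $\inf_\cY Z>0$.
\end{definition}

\begin{proposition}\label{prop:pos}
We have $Z(\cF(u^\dagger),0)>0$ for every $u^\dagger$ in the support of $\mu_0$. Consequently, for every compact subset $\mathcal K$ of the support and every $\eta_{\max}<\infty$, the set
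\begin{equation}\label{eq:Y}
\cY=\big\{(\cF(u^\dagger)+\sigma\eta,\ \sigma):\ u^\dagger\in\mathcal K,\ |\eta|\le\eta_{\max},\ 0\le\sigma\le1\big\}
\end{equation}
is admissible.
\end{proposition}
\begin{proof}
We follow the usual argument for positivity of a density at the image of a regular point. Let $y^\dagger=\cF(u^\dagger)$. Lemma \ref{lem:energy} shows that $w_\lambda\ne0$ for all $\lambda\ne0$. So, by \eqref{eq:deriv}, $\cF'(u^\dagger)$ maps $C_c^\infty(D)$ onto $\R^m$. Choose $e_1,\dots,e_m\in C_c^\infty(D)$, orthonormal in $E$, whose images span $\R^m$, and write $\zeta\cdot e=\sum_i\zeta_ie_i$. By the implicit function theorem, $u^\dagger$ has an open neighbourhood $U$ such that, for each $u\in U$, the equation $\cF(u+\zeta\cdot e)=y^\dagger$ has a solution with $|\zeta|\le1$.

Under $\mu_0$ we can write $u=u^\perp+\xi\cdot e$, where $\xi\sim N(0,I)$ is independent of $u^\perp$. Since $\mu_0(U)>0$, there is an $r_0$ such that $u^\perp$ lies with positive probability in the open set
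\[
U^\perp=\{v\in X:\ \|v\|_X<r_0,\ \ v+\zeta\cdot e\in U\text{ for some }|\zeta|<r_0\}.
\]
For $v\in U^\perp$, the map $\zeta\mapsto\cF(v+\zeta\cdot e)$ takes the value $y^\dagger$ in the ball of radius $r_0+1$. By Lemma \ref{lem:smooth}, it is Lipschitz on the ball of radius $r_0+2$, uniformly in $v$. The density of $\xi$ is bounded below on that ball. Conditioning on $u^\perp$, we find $\mu_0(|\cF-y^\dagger|\le\delta)\ge c\,\delta^m$ for all small $\delta$, with $c>0$ depending on $u^\dagger$. Since the density $Z(\cdot,0)$ is continuous, $Z(y^\dagger,0)>0$.

Finally, $Z$ is continuous, it is positive for $\sigma>0$, and the set \eqref{eq:Y} is compact.
\end{proof}

For the stationary priors above, $u^\dagger$ can be any continuous function.

\section{Discretisation}\label{sec:disc}

We now approximate the weights $W[1]$ and $W[\Phi]$. All that we require of the forward solver is a strong convergence rate under the prior.

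\medskip\noindent
{\bf Assumption A4.} ({\em Solver}) There are $s_0>0$ and measurable maps $\cF_h:X\to\R^m$ and $\Phi_h:X\to\R$, for $h\in(0,1]$, such that under $\mu_0$
\[
\|\cF-\cF_h\|_r+\|\Phi-\Phi_h\|_r\le C_r\,h^{2s_0},\qquad\text{for all }r<\infty.
\]

For piecewise linear finite elements on a convex polygonal domain, this holds for every $s_0<t$, provided that $\cH$ and the derivative of $\phi$ are bounded with respect to the $H^{1-t}(D)$ norm, the latter with polynomial growth; see \cite{cst13,tsgu13} and \cite[Section 3]{sst17}. One may also replace $u$ by $\Pi_hu$ before solving, where $\Pi_h:X\to X$ is a continuous affine map with $\EE\|u-\Pi_hu\|_X\le Ch^{2s_0}$, such as a sufficiently accurate interpolant or truncated expansion. This is because all moments of a Gaussian norm are equivalent, and the Galerkin solutions for $u$ and $\tilde u$ differ in $V$ by at most $C\exp(C\|u\|_X+C\|\tilde u\|_X)\|u-\tilde u\|_X$.

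For the rest of the paper we fix an arbitrary $s\in(0,s_0)$. For finite elements this allows every $s<t$, which is the range in \cite{sst17} apart from the endpoint $s=t=1$.

By \eqref{eq:recursion} and the product rule,
\[
W[G]=P_G\,\Gamma^{-4m},
\]
where $P_G$ is a fixed polynomial in the variables $\partial_\ba\cF_i$ and $\partial_\ba G$ with $|\ba|\le2m+1$. We replace these variables by high order difference quotients. Choose an integer $q$ with $s_0(1-(2m+1)/q)\ge s$. Let $\alpha_0,\dots,\alpha_q$ be the numbers for which $\sum_j\alpha_j\pi(j)=\pi'(0)$ for all polynomials $\pi$ of degree at most $q$, and set
\[
\partial_a^hG=\frac1\tau\sum_{j=0}^q\alpha_j\,G\circ T_a^{j\tau},\qquad\tau=h^{2s_0/q},\qquad\partial^h_\ba=\partial^h_{a_1}\cdots\partial^h_{a_{|\ba|}}.
\]
The next lemma is a discrete form of the Landau--Kolmogorov interpolation argument. Interpolation is used to compare densities in a related way in \cite{bc14}.

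\begin{lemma}\label{lem:fd}
For $|\ba|\le2m+1$ and $1\le r<\infty$, we have
\[
\|\partial_\ba\cF-\partial_\ba^h\cF_h\|_r+\|\partial_\ba\Phi-\partial_\ba^h\Phi_h\|_r\le C_r\,h^{2s}.
\]
\end{lemma}
\begin{proof}
As the rotations preserve $\PP$, we have $\|\partial_a^hH\|_r\le C\tau^{-1}\|H\|_r$ for all $H\in L^r$. For $H\in\cS(\Omega)$, the $j$th derivative of $\tau\mapsto H\circ T_a^\tau$ is $(\partial_a^jH)\circ T_a^\tau$. Taylor's formula with integral remainder and Minkowski's inequality therefore give $\|\partial_a^hH-\partial_aH\|_r\le C\tau^q\|\partial_a^{q+1}H\|_r$. Since $\tau^q=h^{2s_0}$, it follows that for fixed $H\in\cS(\Omega)$ and any $H_h\in L^r$,
\[
\|\partial_aH-\partial_a^hH_h\|_r\le Ch^{2s_0}+C\tau^{-1}\|H-H_h\|_r.
\]
By induction from Assumption A4, the error for a word of length $j$ is at most $C\tau^{-j}h^{2s_0}=Ch^{2s_0(1-j/q)}$. For $j\le2m+1$, this is at most $Ch^{2s}$.
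\end{proof}

Let $P_{G,h}$, $A_h$ and $\Gamma_h=\det(A_hA_h^T)\ge0$ be obtained by substituting $\partial^h_\ba\cF_h$ and $\partial_\ba^h\Phi_h$ for $\partial_\ba\cF$ and $\partial_\ba\Phi$. The determinant $\Gamma_h$ may vanish, for example on coarse meshes, so we define
\begin{equation}\label{eq:Wh}
W_h[G]=P_{G,h}\,\big(\Gamma_h+h^{2s}\big)^{-4m},\qquad G\in\{1,\Phi\}.
\end{equation}
Both weights together require at most $(nq+1)^{2m+1}$ calls to the solver, a number that is independent of $h$. Every input is $m_0$ plus a deterministic linear combination of $u_0,\dots,u_n$, and has law $\mu_0$.

\begin{theorem}\label{thm:weights}
For $G\in\{1,\Phi\}$, we have $W[G]\in L^5$ and $\|W[G]-W_h[G]\|_4\le Ch^{2s}$ for all $h\in(0,1]$.
\end{theorem}
\begin{proof}
Since $10(4m+1)<n-m+1$, Lemma \ref{lem:wishart} gives $\Gamma^{-4m-1}\in L^5$. Hence $\Gamma^{-4m}\in L^r$ for some $r>5$, and $W[G]\in L^5$ by H\"older's inequality.

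Put $\widetilde\Gamma=\Gamma_h+h^{2s}$ and $\Theta=h^{-2s}\big(|\Gamma-\widetilde\Gamma|+|P_G-P_{G,h}|\big)$. The quantities $\Gamma$ and $P_G$ are polynomials in variables that have all moments. So Lemma \ref{lem:fd} and H\"older's inequality show that $\|\Theta\|_r\le C_r$ for all $r<\infty$, uniformly in $h$. Now
\[
\Gamma\le\widetilde\Gamma+\Theta h^{2s}\le(1+\Theta)\,\widetilde\Gamma,
\]
so that both $1/\Gamma$ and $1/\widetilde\Gamma$ are at most $(1+\Theta)/\Gamma$. By the mean value theorem,
\begin{align*}
|W[G]-W_h[G]|&\le|P_G-P_{G,h}|\,\widetilde\Gamma^{-4m}+|P_G|\,\big|\Gamma^{-4m}-\widetilde\Gamma^{-4m}\big|\\
&\le h^{2s}\,\Big(\Theta\,(1+\Theta)^{4m+1}\big(\Gamma+4m|P_G|\big)\Big)\,\Gamma^{-4m-1}.
\end{align*}
The factor in the large brackets is bounded in $L^{20}$, and the last factor lies in $L^5$. H\"older's inequality completes the proof.
\end{proof}

\section{Sampling methods}\label{sec:samp}

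We treat a slightly more general integrand than \eqref{eq:rep}, since it will be needed in Section \ref{ssec:simple}. Let $W$ and $W_h$ be real random variables on $\Omega$, and let $b$ be as in \eqref{eq:kernel}, with
\begin{equation}\label{eq:general}
W\in L^5,\qquad\|W-W_h\|_4\le Ch^{2s},\qquad\|b\|_*:=\int_{\R^m}b(\omega)\big(1+|\omega|^{s/s_0}\big)\dd\omega<\infty.
\end{equation}
The last condition holds for $b(\omega)=\prod_i(1+\omega_i^2)^{-1}$, because $s<s_0$. We wish to estimate
\[
I(y,\sigma)=\EE\big[K^b_\sigma(\cF-y)\,W\big]\qquad\text{from samples of}\qquad\psi_h=K_\sigma^b(\cF_h-y)\,W_h.
\]
Fix any $h_0\in(0,1]$, on which constants may depend, and put $h_\ell=2^{-\ell}h_0$. The MC estimator and the MLMC estimator \cite{giles08} are
\[
\widehat I^{\,\rm MC}=\frac1N\sum_{i=1}^N\psi_h(\mathbf u^{(i)}),\qquad
\widehat I^{\,\rm ML}=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\big(\psi_{h_\ell}-\psi_{h_{\ell-1}}\big)(\mathbf u^{(i,\ell)}),
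\]
where $\psi_{h_{-1}}=0$ and the $\mathbf u^{(i)}$, $\mathbf u^{(i,\ell)}$ are independent samples from $\PP$. The same samples are used for all $(y,\sigma)$. We associate with the two estimators the computable numbers
\begin{equation}\label{eq:rho}
\rho_{\rm MC}=\big(N^{-1}+h^{4s}\big)^{1/2},\qquad
\rho_{\rm ML}=\Big(\sum_{\ell=0}^L\frac{h_\ell^{4s}}{N_\ell}+h_L^{4s}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:samp}
Suppose that \eqref{eq:general} holds. For either estimator, with the corresponding $\rho$,
\[
\Big\|\sup_{y\in\R^m,\ \sigma\ge0}\big|\widehat I(y,\sigma)-I(y,\sigma)\big|\,\Big\|_4\le C\,\|b\|_*\,\rho,
\]
where $C$ is also independent of $b$.
\end{lemma}
\begin{proof}
The supremum is measurable, since $\widehat I$ and $I$ are continuous. Let $S(\omega)=e^{\ii\omega\cdot\cF}W$ and $S_h(\omega)=e^{\ii\omega\cdot\cF_h}W_h$. Using $|e^{\ii x}-e^{\ii x'}|\le2|x-x'|^{s/s_0}$ and Assumption A4, we get
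\begin{equation}\label{eq:S}
\|S(\omega)-S_h(\omega)\|_4\le\|W-W_h\|_4+2|\omega|^{s/s_0}\|\cF-\cF_h\|_{20}^{s/s_0}\|W\|_5\le C\big(1+|\omega|^{s/s_0}\big)h^{2s}.
\end{equation}
Also $\|S_h(\omega)\|_4\le C$. Let $\widehat S(\omega)$ be the estimator with $S_h(\omega)$ in place of $\psi_h$. For independent, centred, complex random variables $Y_i$, expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\Big\|\sum_iY_i\Big\|_4^4\le3\Big(\sum_i\|Y_i\|_4^2\Big)^2.
\end{equation}
We apply this to $\widehat S(\omega)-\EE[\widehat S(\omega)]$, and use \eqref{eq:S} to bound the level differences and the bias. The result is
\[
\big\|\widehat S(\omega)-\EE[S(\omega)]\big\|_4\le C\big(1+|\omega|^{s/s_0}\big)\rho.
\]
By \eqref{eq:kernel} and the linearity of the estimators,
\[
\widehat I(y,\sigma)-I(y,\sigma)=(2\pi)^{-m}\int_{\R^m}e^{-\ii\omega\cdot y-\sigma^2|\omega|^2/2}\,b(\omega)\,\big(\widehat S(\omega)-\EE[S(\omega)]\big)\dd\omega.
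\]
The variables $y$ and $\sigma$ enter only through a factor of modulus at most one. The claim now follows from Minkowski's integral inequality.
\end{proof}

\section{Mean Square Error and Computational Complexity}\label{sec:mse}

Let $\widehat Q$ and $\widehat Z$ be the estimators of Section \ref{sec:samp} with the kernel $K_\sigma$ and the weights $W_h[\Phi]$ and $W_h[1]$, respectively. Since $\widehat Z$ may be negative, we bound the denominator from below, as is done for example in \cite{jlwy22,akw26}. We use the number $\rho$ in \eqref{eq:rho} as the threshold, so that no lower bound on $Z$ has to be known:
\begin{equation}\label{eq:est}
\widehat R^{\rm MC}=\frac{\widehat Q^{\rm MC}}{\max\{\widehat Z^{\rm MC},\rho_{\rm MC}\}},\qquad
\widehat R^{\rm ML}=\frac{\widehat Q^{\rm ML}}{\max\{\widehat Z^{\rm ML},\rho_{\rm ML}\}}.
\end{equation}
For an admissible set $\cY$, such as \eqref{eq:Y}, we measure the error by
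\[
e_\cY(\widehat R)^2=\EE\Big[\sup_{(y,\sigma)\in\cY}\big|\widehat R(y,\sigma)-R(y,\sigma)\big|^2\Big].
\]
This dominates the mean square error at each individual $(y,\sigma)\in\cY$. In the upper bounds below, constants depend on $\cY$ only through $\inf_\cY Z$.

\subsection{Mean square error}

\begin{lemma}\label{lem:ratio}
Let $\cY$ be admissible and $\rho>0$. Let $\widehat Q$ and $\widehat Z$ be any estimators for which $\cE=\sup_\cY\big(|\widehat Q-Q|+|\widehat Z-Z|\big)$ satisfies $\|\cE\|_4\le C_0\rho$. Then $\widehat R=\widehat Q/\max\{\widehat Z,\rho\}$ satisfies
\[
e_\cY(\widehat R)\le(1+C_0)^2\,\rho\ \sup_\cY\frac{1+|R|}{Z}.
\]
\end{lemma}
\begin{proof}
Put $\widetilde Z=\max\{\widehat Z,\rho\}$. Since $Z>0$, we have $|\widetilde Z-Z|\le\cE+\rho$. From $Z\le\widetilde Z+\cE$ and $\widetilde Z\ge\rho$, we also have $Z/\widetilde Z\le(\cE+\rho)/\rho$. Hence, on $\cY$,
\[
|\widehat R-R|=\frac{\big|\widehat Q-Q-R\,(\widetilde Z-Z)\big|}{\widetilde Z}\le\frac{1+|R|}{Z}\,\frac{(\cE+\rho)^2}{\rho}.
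\]
Take the supremum over $\cY$ and then the $L^2$ norm.
\end{proof}

\begin{theorem}\label{thm:mse}
Let Assumptions A1--A4 hold, let $0<s<s_0$, and let $\cY$ be admissible. Then
\[
e_\cY\big(\widehat R^{\rm MC}\big)^2\le C\big(N^{-1}+h^{4s}\big),\qquad
e_\cY\big(\widehat R^{\rm ML}\big)^2\le C\Big(\sum_{\ell=0}^L\frac{h_\ell^{4s}}{N_\ell}+h_L^{4s}\Big),
\]
with $C$ independent of $h$, $N$, $L$ and $\{N_\ell\}$. In particular, for data as in \eqref{eq:Y}, one constant serves all noise levels $0\le\sigma\le1$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:weights}, condition \eqref{eq:general} holds for both weights. By \eqref{eq:rep}, the corresponding expectations $I$ are $Q$ and $Z$. Lemma \ref{lem:samp} thus gives $\|\cE\|_4\le C\rho$, and Lemma \ref{lem:ratio} applies. Finally, $(1+|R|)/Z=1/Z+|Q|/Z^2$ is bounded on $\cY$, because $Q$ is bounded by Proposition \ref{prop:rep}.
\end{proof}

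Unlike \cite[Lemma 5.1]{sst17}, the theorem does not require the coarsest mesh to be sufficiently fine.

\begin{remark}\em ({\em Fixed noise level})
For a single pair $(y,\sigma)$ with $\sigma>0$, Lemma \ref{lem:ratio} also applies to the original multilevel estimators of $Q$ and $Z$ in \cite{sst17}. Its hypothesis follows from \eqref{eq:fourth} and from \cite[Theorem 3.3]{sst17} with $r=4$, which bounds the $L^4$ errors of the two integrands by a multiple of $h^{2s}$. Thresholding alone therefore extends the multilevel bound of \cite{sst17} to Gaussian priors under the hypotheses of that theorem, without our Assumptions A1--A3. The constant then depends on $\sigma$.
\end{remark}

\subsection{Computational $\varepsilon$-cost}

We use the customary cost model. The solver sees $u$ through finitely many linear functionals, such as nodal values or expansion coefficients. We assume that the expected cost of sampling these (jointly for two consecutive levels), of forming a linear combination of two such samples, and of evaluating $\cF_h(u)$ and $\Phi_h(u)$ for $u\sim\mu_0$ is at most $Ch^{-\gamma}$, for some $\gamma>0$. Evaluating exp or erfc has unit cost. We write $\mathcal C_{\rm MC}$ and $\mathcal C_{\rm ML}$ for the expected cost of generating all samples and evaluating \eqref{eq:est} at one pair $(y,\sigma)$. Further pairs require no further solves.

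\begin{theorem}\label{thm:comp}
Let the assumptions of Theorem \ref{thm:mse} and the above cost model hold. For every $\varepsilon\in(0,e^{-1})$, there are $L$ and $\{N_\ell\}_{\ell=0}^L$ such that
\[
e_\cY\big(\widehat R^{\rm ML}\big)\le\varepsilon\qquad\text{and}\qquad
\mathcal C_{\rm ML}\le\begin{cases}
C\,\varepsilon^{-2},&\text{if }s>\gamma/4,\\
C\,\varepsilon^{-2}(\log\varepsilon)^2,&\text{if }s=\gamma/4,\\
C\,\varepsilon^{-\gamma/2s},&\text{if }s<\gamma/4,
\end{cases}
\]
and there are $h$ and $N$ such that $e_\cY(\widehat R^{\rm MC})\le\varepsilon$ and $\mathcal C_{\rm MC}\le C\varepsilon^{-2-\gamma/2s}$. The constants, meshes and samples are the same for all $(y,\sigma)\in\cY$. In particular, if $\gamma<4s_0$, the cost is $\mathcal O(\varepsilon^{-2})$ uniformly in the noise level, including $\sigma=0$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:mse}, and after rescaling $\varepsilon$ by a constant, it suffices to achieve $\rho^2\le2\varepsilon^2$. One sample of \eqref{eq:Wh} needs a bounded number of solves, each with an input of law $\mu_0$, so its expected cost is at most $Ch^{-\gamma}$. For MC, take $h=\varepsilon^{1/2s}$ and $N=\lceil\varepsilon^{-2}\rceil$.

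For MLMC we use the allocation of \cite{giles08}. Let $L\ge0$ be minimal with $h_L^{2s}\le\varepsilon$, and put
\[
\Sigma=\sum_{\ell=0}^Lh_\ell^{2s-\gamma/2},\qquad N_\ell=\big\lceil\varepsilon^{-2}\,\Sigma\,h_\ell^{2s+\gamma/2}\big\rceil.
\]
Then $\rho_{\rm ML}^2\le2\varepsilon^2$, and $\mathcal C_{\rm ML}\le C\sum_\ell N_\ell h_\ell^{-\gamma}\le C(\varepsilon^{-2}\Sigma^2+\varepsilon^{-\gamma/2s})$. In the three cases, $\Sigma$ is at most $C$, $C|\log\varepsilon|$ and $C\varepsilon^{1-\gamma/4s}$, respectively. For the last statement, choose $s\in(\gamma/4,s_0)$.
\end{proof}

These are the exponents of \cite[Theorem 5.5]{sst17}, in whose preprint version the conditions $s<\gamma/4$ and $s>\gamma/4$ are interchanged by a misprint.

\subsection{An estimator with one solve per sample}\label{ssec:simple}

The number of solves in \eqref{eq:Wh} grows very quickly with $m$. If an arbitrarily small loss in the exponent is acceptable, the weights can be confined to the analysis. We then keep the estimators of \cite{sst17} and only replace the likelihood $\varphi_\sigma$ by
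\begin{equation}\label{eq:extrap}
\sum_{j=1}^{\nu}(-1)^{j+1}\binom\nu j\,\varphi_{\sqrt{\sigma^2+j\sigma_0^2}}\,,
\end{equation}
for some $\nu\in\mathbb N$ and $\sigma_0\in(0,1]$. This is Richardson extrapolation from inflated noise levels, or equivalently smoothing with a kernel of higher order. Smoothing of this kind was used for multilevel density estimation in \cite{gnr15}. A sample now consists of one draw from the prior and one solve on each mesh involved.

\begin{theorem}\label{thm:simple}
Let the assumptions of Theorem \ref{thm:comp} hold, and fix $\nu\in\mathbb N$. Let $\widehat Q$ and $\widehat Z$ be the MC or MLMC estimators of \eqref{eq:ratio} with $\varphi_\sigma$ replaced by \eqref{eq:extrap}, where $\sigma_0=\varepsilon^{1/(2\nu)}$. Then $e_\cY\big(\widehat Q/\max\{\widehat Z,\varepsilon\}\big)\le C\varepsilon$ can be achieved at the cost given in Theorem \ref{thm:comp} for the tolerance $\varepsilon^{1+(m+1)/(2\nu)}$.
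\end{theorem}
\begin{proof}
The function \eqref{eq:extrap} is $K_\sigma^b$ with $b(\omega)=1-(1-e^{-\sigma_0^2|\omega|^2/2})^\nu$. We have
\[
0\le1-b(\omega)\le(\sigma_0|\omega|)^{2\nu}\qquad\text{and}\qquad0\le b(\omega)\le\nu\,e^{-\sigma_0^2|\omega|^2/2}.
\]
By the first bound, \eqref{eq:fourier} and Proposition \ref{prop:rep}(i), the change of likelihood alters $Q$ and $Z$ by at most $\sigma_0^{2\nu}\int|\omega|^{2\nu}|c_G(\omega)|\dd\omega\le C\varepsilon$, uniformly in $(y,\sigma)$. By the second bound, $\|b\|_*\le C\sigma_0^{-m-1}$. Lemma \ref{lem:samp}, with $(W,W_h)=(\Phi,\Phi_h)$ and $(W,W_h)=(1,1)$, now gives
\[
\|\cE\|_4\le C\big(\varepsilon+\sigma_0^{-m-1}\rho\big).
\]
We choose the meshes and sample sizes as in the proof of Theorem \ref{thm:comp}, so that $\rho\le\sqrt2\,\varepsilon\,\sigma_0^{m+1}$. The result follows from Lemma \ref{lem:ratio} with threshold $\varepsilon$.
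\end{proof}

\subsection{Dependence of the standard estimator on $\sigma$}

Finally, we show that the uniform bounds cannot be obtained by a sharper analysis of the standard ratio estimator. For linear forward maps, the corresponding effect is described in \cite{apss17}.

\begin{proposition}\label{prop:lower}
Let Assumptions A1--A4 hold, let $\phi$ be linear, and suppose that Assumption A2 also holds for the $m+1$ functionals $(\cH,\phi)$. Fix $u^\dagger$ in the support of $\mu_0$ and let $y=\cF(u^\dagger)$. Suppose that, for all $N$ and $h$, the estimator
\[
\frac{\sum_{i=1}^N\varphi_\sigma(\cF_h(u^{(i)})-y)\,\Phi_h(u^{(i)})}{\sum_{i=1}^N\varphi_\sigma(\cF_h(u^{(i)})-y)},\qquad u^{(i)}\sim\mu_0\ \text{ independent},
\]
has mean square error at most $C(\sigma)(N^{-1}+h^{4s})$. Then there is $c>0$, depending on $u^\dagger$, such that $C(\sigma)\ge c\,\sigma^{-m}$ for all $\sigma\in(0,1]$.
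\end{proposition}
\begin{proof}
As $h\to0$, the estimator converges in probability to its counterpart $\widehat R_N$ with exact solves. Fatou's lemma gives $N\,\EE[(\widehat R_N-R)^2]\le C(\sigma)$. By the central limit theorem and Slutsky's lemma, $\sqrt N(\widehat R_N-R)$ converges in law to a centred Gaussian with variance
\[
v(\sigma)=Z^{-2}\,\EE_{\mu_0}\big[\varphi_\sigma(\cF-y)^2(\Phi-R)^2\big].
\]
Hence $C(\sigma)\ge v(\sigma)$. We now apply Propositions \ref{prop:rep} and \ref{prop:pos} to $(\cH,\phi)$. They show that $(\cF,\Phi)$ has a density that is bounded below by a positive constant on $\{x:|x-y|<\delta\}\times U$, for some $\delta>0$ and some open interval $U$. Since $Z$ is bounded above,
\[
v(\sigma)\ge c\int_{|x|<\delta}\varphi_\sigma(x)^2\dd x\ \inf_{r\in\R}\int_U(x'-r)^2\dd x'\ge c\,\sigma^{-m}.\qedhere
\]
\end{proof}

\section{Conclusions and further work}\label{sec:conc}

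We have shown that, for the log-normal elliptic problem with a fixed number of observations, the cost of computing posterior expectations does not grow as the data become more accurate. Ratio estimators built from prior samples satisfy the usual MC and MLMC complexity bounds uniformly down to noise-free data, for every rate below that of the solver. After Lemma \ref{lem:smooth}, the PDE enters the argument only through the non-degeneracy in Lemma \ref{lem:energy} and Theorem \ref{thm:nondeg}. The approach should therefore be useful for other forward maps with Gaussian priors.

Several limitations remain. The constants depend on $m$ and on how close the observations are to linear dependence. The estimator \eqref{eq:est} establishes a complexity bound, but it is not intended for practical use with large $m$. The estimator of Section \ref{ssec:simple} is the natural candidate for computations, and we have not tested either one numerically. Uniformity in $\sigma$ is obtained under stronger hypotheses on $f$, $\cH$ and $\phi$ than those of \cite{sst17}, and our proof does not cover sign-changing sources, flows driven by boundary data, uniform priors or priors of finite rank. We also have no noise-uniform counterpart of the QMC bound in \cite{sst17}, although for $\gamma\ge2$ its cost exponent is larger than the multilevel one in Theorem \ref{thm:comp}. It would be interesting to know whether multilevel QMC can reduce the cost below $\varepsilon^{-2}$ uniformly in the noise.

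\appendix

\section{Proof of Lemma \ref{lem:approx}}\label{sec:appendix}

We drop the index $\lambda$. Let $J_\delta$ be a standard mollifier supported in the ball of radius $\delta$, and let $D_\delta=\{x\in D:{\rm dist}(x,\partial D)>\delta\}$. We define
\[
v_\delta=J_\delta*(v\,\mathbf 1_{D_{2\delta}})\in C_c^\infty(D).
\]
Since $\|v\|_{L^\infty}\le\Lambda$, we have $\|v_\delta\|_{L^\infty}\le\Lambda$ and $\|v_\delta\|_{H^\beta(D)}\le\Lambda\delta^{-\beta}$. This is the first claim.

Next we estimate $v-v_\delta$. The function $v$ is the product of $1+k^*e^{-u}$, whose $C^t(\overline D)$ norm is at most $\Lambda$, and of $\chi'(z)$. Since $\chi'(0)=0$, $|\chi'|\le1$ and $|\chi''|\le1$, the second factor is bounded by one and lies in $V$, with $\|\chi'(z)\|_V\le\|z\|_V\le\Lambda$. Hence
\[
\|v(\cdot-x)-v\|_{L^2(D_{3\delta})}\le\Lambda\,\delta^t,\qquad\text{for all }|x|\le\delta.
\]
On $D_{3\delta}$, the function $v_\delta$ is an average of these translates. Moreover $|D\setminus D_{3\delta}|\le C\delta$, because $D$ is Lipschitz. It follows that $\|v-v_\delta\|_{L^2(D)}\le\Lambda(\delta^t+\delta^{1/2})\le\Lambda\delta^{t/2}$, and so
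\begin{equation}\label{eq:L6}
\|v-v_\delta\|_{L^6(D)}\le\|v-v_\delta\|_{L^\infty(D)}^{2/3}\,\|v-v_\delta\|_{L^2(D)}^{1/3}\le\Lambda\,\delta^{t/6}.
\end{equation}

To use \eqref{eq:L6}, we split $\nabla p$ into a part that is small in $L^2$ and a part that lies in $L^3$. Extend $k$ to $\R^d$ with the same H\"older seminorm and the same upper and lower bounds. For $\zeta\in(0,1]$, let $k_\zeta=J_\zeta*k$, and let $p_\zeta\in V$ solve \eqref{eq:weak} with coefficient $k_\zeta$. Then $k_{\min}\le k_\zeta\le k_{\max}$, $\|k-k_\zeta\|_{L^\infty}\le\Lambda\zeta^t$ and $\|\nabla k_\zeta\|_{L^\infty}\le\Lambda/\zeta$. Subtracting the two weak formulations gives
\begin{equation}\label{eq:pzeta}
\|p-p_\zeta\|_V\le k_{\min}^{-1}\,\|k-k_\zeta\|_{L^\infty}\|p\|_V\le\Lambda\,\zeta^t.
\end{equation}
Furthermore, $-\Delta p_\zeta=(f+\nabla k_\zeta\cdot\nabla p_\zeta)/k_\zeta$ has $L^2(D)$ norm at most $\Lambda/\zeta$. On a bounded Lipschitz domain, every $g\in H^1_0(D)$ with $\Delta g\in L^2(D)$ satisfies $\|g\|_{H^{3/2}(D)}\le C\|\Delta g\|_{L^2(D)}$. This is \cite[Theorem B]{jk95}, and is elementary for $d=1$. Since $H^{1/2}(D)$ embeds in $L^3(D)$ for $d\le3$, we obtain
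\begin{equation}\label{eq:L3}
\|\nabla p_\zeta\|_{L^3(D)}\le\Lambda/\zeta.
\end{equation}
By H\"older's inequality and \eqref{eq:L6}--\eqref{eq:L3},
\begin{align*}
\Big|\int_D(v-v_\delta)\,w\dd x\Big|
&\le e^{\|u\|_X}\Big(\|v-v_\delta\|_{L^\infty}\|p-p_\zeta\|_V+\|v-v_\delta\|_{L^6}\|\nabla p_\zeta\|_{L^3}\Big)\|z\|_V\\
&\le\Lambda\big(\zeta^t+\delta^{t/6}/\zeta\big).
\end{align*}
The choice $\zeta=\delta^{t/12}$ gives the second claim. \qed

\end{document}
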